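# Recoverable Robust Shortest Paths with Constant Recovery in Planar and General Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the recoverable robust shortest path problem an $(s,t)$-path is bought before the final arc costs are known. It may later be replaced by a path with at most $k$ new arcs. With interval costs and a simple first stage path, the problem cannot be approximated on general digraphs even for $k=2$, unless $\mathbf P=\mathbf{NP}$.

We show that on planar digraphs this problem has, for every constant $k$, a polynomial time approximation algorithm whose factor is an absolute constant. The result follows from a weighted version of Schrijver's disjoint paths theorem. For a constant number of terminal pairs in a planar digraph, node-disjoint paths of minimum total cost can be approximated within an absolute constant, even if every path has its own nonnegative cost function.

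On general digraphs we solve the interval problem exactly in polynomial time for every constant $k$, provided that the first stage route may be a walk whose arcs are paid at every traversal.

## 1. Introduction

A route through a network often has to be planned before its costs are known, and only small corrections are possible afterwards. Recoverable robustness, due to Liebchen et al. [22], models decisions of this kind. Puhl [25] applied the concept to shortest paths and found nearly all resulting problems to be hard. For a limited number of new arcs, the one tractable case in that report was interval uncertainty on series parallel graphs. The report closes by asking what happens on general graphs when the number of new arcs is constant. This question is our starting point.

Throughout, $G=(V,A)$ is a digraph without loops, $n=|V|+|A|$, and all costs are nonnegative rationals. Running times omit a factor that is polynomial in the encoding length of the costs.

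**k-Arc-RRSP.** We begin with the model in its now standard form, in which the first stage path is simple.

**Definition 1.1** (k-Arc-RRSP). An instance consists of $G$, nodes $s\ne t$ with $t$ reachable from $s$, an integer $k\ge1$, first stage costs $c^D$ on the arcs, and a set $\mathcal S$ of scenarios with arc costs $c^S$. We seek a simple $(s,t)$-path $p$ that minimizes
$$c(p)=c^D(p)+\max_{S\in\mathcal S}\ \min\{c^S(p') : p' \text{ is a simple } (s,t)\text{-path},\ |p'\setminus p|\le k\}.$$

A *discrete* scenario set is given as a list. An *interval* scenario set contains all cost functions between given bounds $\underline c$ and $\overline c$. It is equivalent to the single scenario $\overline c$.

Büsing [6] proved that the interval case has no approximation algorithm for $k=2$, unless $\mathbf P=\mathbf{NP}$. Jackiewicz, Kasperski and Zieliński [13] solved it in polynomial time on acyclic digraphs. They also proved it inapproximable, for unbounded $k$, on digraphs that become acyclic and planar after deleting $O(k)$ arcs. Under budgeted uncertainty even acyclic digraphs are hard [14]. These results leave open the case of planar digraphs with cycles, the usual idealization of a road network.

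For every constant $k$ we give a polynomial time $584$-approximation for the interval case on planar digraphs (Theorem 2.3). No relation between $c^D$ and $\overline c$ is assumed. For a constant number of discrete scenarios the factor is $584\,|\mathcal S|$. The restriction on $k$ is needed: if $k$ is part of the input, the planar problem is inapproximable, unless $\mathbf P=\mathbf{NP}$ (Theorem 2.4).

**Disjoint Paths with Individual Costs.** The parts of $p$ that are kept in the recovery cost $c^D+\overline c$, while the abandoned parts cost $c^D$. All these parts must be disjoint. This leads to the following problem.

**Definition 1.2** (r-IDP). Given $G$, terminal pairs $(s_1,t_1),\dots,(s_r,t_r)$ and arc cost functions $c_1,\dots,c_r$, find pairwise node-disjoint $(s_i,t_i)$-paths $P_i$ that minimize $\sum_i c_i(P_i)$.

Path-dependent costs were studied by Li, McCormick and Simchi-Levi [21]. Schrijver [26, 27] showed that feasibility can be decided in polynomial time on planar digraphs for constant $r$, even if each path is confined to its own set of arcs. Without these arc sets the problem is fixed-parameter tractable [9]. Exact algorithms for one common cost function are known for special positions of the terminals [8, 19]. A different line of work requires each path to be a shortest path on its own [2, 5, 7].

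For individual costs and arbitrary terminals we know of no earlier guarantee beyond the factor $O(n)$ that follows from Schrijver's theorem by guessing the most expensive arc. Our main technical result is a $584$-approximation for the r-IDP on planar digraphs in time $n^{O(r^2)}$ (Theorem 3.1).

**k-Arc-RRSW.** The report [25] does not insist on simple paths. Indeed, the first stage path in the proof of its Theorem 2.3 runs through cycles. We therefore also consider the version in which nodes and arcs may be repeated.

**Definition 1.3** (k-Arc-RRSW). The input and the objective are as in Definition 1.1, but $p$ may be any $(s,t)$-walk. The cost $c^D(p)$ counts every traversal of an arc, and $p'\setminus p$ consists of the arcs of $p'$ that $p$ never traverses.

For this version the closing question of [25] has a positive answer. The interval case can be solved exactly in time $n^{O(k)}$ on all digraphs (Theorem 2.5). The exponent must depend on $k$, unless $\mathbf{FPT}=\mathbf{W[1]}$ (Theorem 2.6).

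**Overview.** Section 2 proves the results on recoverable robustness, using Theorem 3.1 for the planar case. Section 3 proves Theorem 3.1 and does not depend on Section 2.

## 2. The Complexity of Constant Recovery

**Patterns.** Both algorithms of this section guess how the recovery paths are attached to the first stage route. We assume that $\mathcal S$ is a list, which has one entry in the interval case.

**Definition 2.1** (Pattern). A *pattern of length $r$* consists of nodes $s=v_0,v_1,\dots,v_r=t$ and, for every $S\in\mathcal S$, sets $N_S\subseteq A$ and $J_S\subseteq\{1,\dots,r\}$. We require that $|N_S|\le k$ and that the auxiliary digraph with arc set
$$N_S\cup\{(v_{i-1},v_i): i\in J_S\}$$
contains an $(s,t)$-path. The pattern defines the cost functions
$$c_i=c^D+\sum_{S:\ i\in J_S}c^S .$$
A *realization* is a choice of $(v_{i-1},v_i)$-walks $P_i$ in $G$. Its *value* is $\sum_i c_i(P_i)+\sum_S c^S(N_S)$.

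**Lemma 2.2.** *If $p$ is the concatenation of a realization, then $c(p)$ is at most the value of the realization.*

*Proof.* Fix $S$ and take an $(s,t)$-path in the auxiliary digraph. Replace each auxiliary arc $(v_{i-1},v_i)$ by $P_i$. The resulting walk contains a simple $(s,t)$-path $p'$ with $p'\setminus p\subseteq N_S$ and
$$c^S(p')\le c^S(N_S)+\sum_{i\in J_S}c^S(P_i).$$
The claim follows by bounding the maximum over $S$ by the sum over $S$. □

**Simple Paths in Planar Digraphs.** For a simple first stage path, realizing a pattern is a disjoint paths problem with individual costs.

**Theorem 2.3.** *On planar digraphs the k-Arc-RRSP with interval scenarios can be approximated within a factor of $584$ in time $n^{O(k^2)}$. With a discrete scenario set $\mathcal S$ it can be approximated within a factor of $584\,|\mathcal S|$ in time $n^{O(k^2|\mathcal S|^2)}$.*

*Proof.* Let $p$ be optimal, let $p_S$ be a best recovery path in scenario $S$, and put $N_S=p_S\setminus p$. Cut $p$ at every end node of an arc in $\bigcup_S N_S$. This gives $r\le 2k|\mathcal S|+1$ pieces.

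At an inner node of a piece, $p_S$ can use only the two arcs of $p$, and it uses both or neither. Hence $p_S$ consists of $N_S$ and of whole pieces. Let $J_S$ be the index set of these pieces. We obtain a pattern with distinct nodes and a realization of value
$$c^D(p)+\sum_S c^S(p_S)\le|\mathcal S|\cdot\mathrm{OPT}.$$

The algorithm enumerates all patterns with distinct nodes and length at most $2k|\mathcal S|+1$. It also guesses one entering and one leaving arc at each $v_i$, except that $s$ gets only a leaving arc and $t$ only an entering arc. All other arcs at these nodes are deleted. Each $v_i$ with $0<i<r$ is then split into the head $t_i$ of its entering arc and the tail $s_{i+1}$ of its leaving arc. We put $s_1=s$ and $t_r=t$.

The digraph remains planar, and node-disjoint $(s_i,t_i)$-paths concatenate to a simple $(s,t)$-path of $G$. We apply Theorem 3.1 with the costs $c_i$ of the pattern and keep the realization of least value over all guesses. For the guess that describes $p$, the value is at most $584\,|\mathcal S|\cdot\mathrm{OPT}$. Lemma 2.2 completes the proof. □

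Planarity alone does not suffice.

**Theorem 2.4.** *If $k$ is part of the input, it is $\mathbf{NP}$-hard to decide whether a planar instance of the k-Arc-RRSP with interval scenarios has optimum $0$. This holds with $c^D$ and $\overline c$ taking values in $\{0,1\}$.*

*Proof.* The Hamiltonian cycle problem is $\mathbf{NP}$-complete for planar digraphs $G_0$ in which every node meets at most three arcs [24]. In such a digraph the entering arcs are consecutive around each node. So we can replace every node $v$, without crossings, by an arc $e_v=(v^-,v^+)$, where $v^-$ receives the entering arcs and $v^+$ the leaving arcs. For one node $v_0$ we omit $e_{v_0}$ and put $s=v_0^+$ and $t=v_0^-$. Then $G_0$ is Hamiltonian if and only if some simple $(s,t)$-path contains all arcs $e_v$.

Draw a simple curve from $s$ to $t$ that runs along every $e_v$ in its direction and otherwise meets the drawing only in polynomially many crossings with other arcs. Such a curve is obtained from a simple closed polygonal curve through the nodes of $G_0$ by a local change at each node. Place a node at every crossing, and turn the remaining pieces of the curve into arcs.

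These new arcs get costs $(c^D,\overline c)=(1,0)$, and $k$ is their number. The arcs $e_v$ get $(0,0)$, and all other arcs get $(0,1)$. The only recovery path of cost $0$ is the curve. A first stage path of cost $0$ avoids all $k$ new arcs. It can therefore be recovered to the curve if and only if it contains every $e_v$. □

**Walks in General Digraphs.** A walk may enter and leave its recovery path arbitrarily often, so the cutting argument of Theorem 2.3 does not apply. We first have to rearrange the walk. Guessing a few nodes that certify connectivity is familiar from the rural postman problem with few components; see [12].

**Theorem 2.5.** *The k-Arc-RRSW with interval scenarios can be solved exactly in time $n^{O(k)}$ on every digraph.*

*Proof.* The algorithm enumerates all patterns of length at most $10k+11$. It realizes each of them by shortest paths with respect to the costs $c_i$ and returns a realization of least value. By Lemma 2.2 it suffices to show that, for every walk $p$, one of these patterns has a realization of value at most $c(p)$.

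Let $p'$ be a best recovery path for $p$, and let $N=p'\setminus p$. The arcs of $p'$ outside $N$ form at most $k+1$ disjoint paths, which we call *shared*. Subtract their incidence vectors from the vector that counts the traversals of $p$. The result is a nonnegative integer flow of total supply at most $k+2$. It decomposes into at most $k+2$ paths and some cycles.

Merge the cycles into pairwise node-disjoint closed walks. Together with the shared paths, we have decomposed the traversals of $p$ into $q\le 2k+3$ paths and some closed walks. Call two members of this decomposition adjacent if they have a common node. The adjacency graph is connected because $p$ is a walk.

Take a spanning tree of this graph and discard all closed walks that are leaves. Suppose that $b$ closed walks remain. They are pairwise nonadjacent and have degree at least $2$ in the remaining tree. Thus $2b\le q+b-1$, and the tree has at most $2q-2$ edges.

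For each tree edge, choose a common node of its two members and cut both at an occurrence of that node. This produces at most
$$q+2(2q-2)\le 10k+11$$
pieces. Regard each piece as one arc from its first to its last node. The resulting multidigraph is connected. Outdegree minus indegree equals $1$ at $s$, equals $-1$ at $t$, and vanishes elsewhere, since only closed walks were discarded. Hence it has an Euler trail from $s$ to $t$.

This trail defines a pattern in which $N$ is the set of new arcs and $J$ indexes the pieces of the shared paths. The pieces realize the pattern with value at most $c^D(p)+\overline c(p')=c(p)$. □

The following reduction uses the idea of attaching triangles from [25, Theorem 2.3].

**Theorem 2.6.** *Deciding whether the k-Arc-RRSW with interval scenarios has optimum $0$ is $\mathbf{W[1]}$-hard with parameter $k$.*

*Proof.* We reduce from Multicolored Clique [11]. Given a graph with node classes $V_1,\dots,V_q$, this problem asks for a clique with one node in each class. It is $\mathbf{W[1]}$-hard with parameter $q$. Let $m=\binom q2$ and $k=3m$.

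Create nodes $a_0,\dots,a_q$ and $b_0,\dots,b_m$, with $a_0=b_0=s$ and $a_q=b_m=t$. For each $v\in V_i$ create the node $v$ and arcs $(a_{i-1},v)$ and $(v,a_i)$ with costs $(c^D,\overline c)=(0,1)$.

For each edge $vw$ between the $j$-th pair of classes, add a path of five arcs from $b_{j-1}$ to $b_j$. Its first, third and fifth arcs have costs $(1,0)$, and the other two have costs $(0,0)$. Using arcs of costs $(0,1)$, close the second arc to a directed triangle through $v$, and the fourth arc to a directed triangle through $w$.

A walk of first stage cost $0$ visits exactly one node of each class. It can traverse exactly the triangles at these nodes. A recovery path of cost $0$ chooses one edge for each pair of classes. It contains $3m$ arcs that the walk avoids, so its other $2m$ arcs must all lie on the walk. This is possible if and only if the chosen nodes form a clique. □

## 3. Disjoint Paths with Individual Costs and Their Approximation

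**Theorem 3.1.** *There is a deterministic algorithm with running time $n^{O(r^2)}$ that, given an instance of the r-IDP on a planar digraph, either correctly reports that it is infeasible or returns a solution of cost at most $584\cdot\mathrm{OPT}$.*

The proof has two parts. In the first, we describe solutions by labels in a free group and enumerate their topological types. These ideas are Schrijver's [26]. We prove the version that we need, in which every label has only $n^{O(r)}$ candidates. For a fixed type, the problem then becomes an instance of Min 2CNF Deletion.

In general, Min 2CNF Deletion on $M$ variables has an $O(\sqrt{\log M})$-approximation [1]. A constant factor is impossible under the Unique Games Conjecture [16], and a recent preprint claims the same assuming only $\mathbf P\ne\mathbf{NP}$ [23]. Our formulas are not planar, since each face carries many variables. The second part of the proof obtains a constant factor from two properties. Any two variables of one face are tied by a hard clause, and every contradiction has to wind around a terminal.

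We treat the components of $G$ separately and so assume that $G$ is connected and embedded in the sphere. By attaching new terminals with arcs of cost $0$, we also assume that every terminal has degree one and that its neighbor is not a terminal.

**Labelings.** The nodes and faces of $G$ are called *sites*. We define a plane multigraph $B$ on the sites, with two kinds of edges:

- For each corner of a face $F$ at a node $v$, there is a *corner edge* from $v$ to $F$.
- For each arc $a$, there is an edge, also denoted by $a$, that crosses the arc from its left face $L_a$ to its right face $R_a$. It may be a loop.

The faces of $B$ are triangles, one for each arc $a$ and each end $v$ of $a$. Such a triangle is bounded by the edge $a$ and by the two corner edges next to $a$ at $v$. These two coincide if $v$ has degree one. The $2r$ triangles at the terminals are called *holes*.

Let $\Phi$ be the free group on $g_1,\dots,g_r$. Let $T$ be the tree with vertex set $\Phi$ and edges $\{x,xg_i\}$ of length $1$. Left multiplication by an element of $\Phi$ is an isometry of $T$.

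A *connection* assigns an element $\gamma_e\in\Phi$ to every oriented edge $e$ of $B$. Reversing $e$ must invert $\gamma_e$, and the product around every triangle that is not a hole must be $1$. Consequently, the product around a cycle of $B$ is $1$ whenever one side of the cycle contains no hole.

**Definition 3.2** (Labeling). Let $\gamma$ be a connection. A *labeling* $f$ maps every face to a vertex of $T$ and every node to a vertex or an edge midpoint of $T$, such that:

- **(L1)** For every corner edge $e$ from $v$ to $F$, the distance between $f(v)$ and $\gamma_ef(F)$ is at most $\frac12$.
- **(L2)** For every arc $a$, the element $\psi(a):=f(L_a)^{-1}\gamma_af(R_a)$ lies in $\{1,g_1,\dots,g_r\}$.

The *cost* of $f$ is $\sum_i\sum_{a:\,\psi(a)=g_i}c_i(a)$. The labeling is *proper* if, for all $i$, the arcs at $s_i$ and $t_i$ have $\psi(a)=g_i$.

**Lemma 3.3.** *From a proper labeling $f$ one can compute a solution of the r-IDP that costs no more than $f$.*

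*Proof.* Let $v$ be a node that is not a terminal. For a corner edge $e$ from $v$ to $F$, put $y_e=\gamma_ef(F)$. Let $a$ be an arc at $v$, with corner edge $e$ on its left and $e'$ on its right. The triangle condition gives $\gamma_e\gamma_a=\gamma_{e'}$, and therefore
$$y_{e'}=y_e\,\psi(a).\tag{1}$$

By (L1), all $y_e$ at $v$ belong to one edge $\{x,xg_i\}$ of $T$. So every arc at $v$ with $\psi(a)\neq1$ has $\psi(a)=g_i$, with $x$ on its left and $xg_i$ on its right. Going clockwise around $v$, we cross leaving arcs from left to right and entering arcs from right to left. Hence the arcs with $\psi(a)=g_i$ alternately leave and enter $v$.

For each $i$, the arcs with $\psi(a)=g_i$ thus form a unit flow from $s_i$ to $t_i$. Flows with different indices have no common node. We take one path from each flow. □

**Enumerating Connections.** Let $P_1,\dots,P_r$ be disjoint simple directed curves on the sphere. Let $\kappa$ be a simple curve whose ends avoid them and which meets them only in finitely many proper crossings. Follow $\kappa$, writing $g_i$ when it crosses $P_i$ from left to right and $g_i^{-1}$ when it crosses in the other direction. The product is the *crossing word* of $\kappa$.

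**Lemma 3.4.** *In time $n^{O(r)}$ one can compute a set $\Lambda\subseteq\Phi$ of words of length at most $n$ that contains the crossing word of every such configuration with at most $n$ crossings.*

*Proof.* We put $1$ into $\Lambda$. For any other crossing word, take a configuration that produces it with the fewest crossings, and ignore the curves that are not crossed. Let $m_i$ be the number of crossings on $P_i$.

Shrink every $P_i$ to a point. Then $\kappa$ becomes a connected plane multigraph with at most $r+2$ vertices, namely the shrunken curves and the two ends of $\kappa$. In clockwise order around $P_i$ we see first the $m_i$ edge ends on its left and then, in reverse order, the $m_i$ edge ends on its right. Number all edge ends consecutively in this order, vertex after vertex, with the two ends of $\kappa$ last. Let $\pi$ be the involution that exchanges the two ends of each edge.

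Call an angle of this multigraph *special* if it contains a tip of some $P_i$ or lies at an end of $\kappa$. There are at most $2r+2$ special angles. Every other angle lies between two edge ends with consecutive numbers.

A face of length one must have a special angle. Otherwise it corresponds to an empty disk bounded by a piece of $\kappa$ and a piece of some $P_i$. Pushing $\kappa$ across this disk would remove two crossings without changing the word. So there are at most $2r+2$ faces of length one.

By Euler's formula, the sum of $(\text{length}-2)$ over all faces is at most $2r$. The faces of length at least three therefore have at most $3(4r+2)$ angles in total. Thus all but $O(r)$ angles lie in faces of length two without a special angle. If the angle between $j$ and $j+1$ lies in such a face, then
$$\pi(j+1)=\pi(j)-1 .$$
Hence $\pi$ is determined by $O(r)$ pairs $(j,\pi(j))$.

The numbers $m_i$ and the map $\pi$ determine the word. We start at the first end of $\kappa$ and alternately apply $\pi$ and pass to the opposite edge end of the same crossing. We enumerate all $n^{O(r)}$ descriptions of this form, and keep the word whenever this procedure reaches the last end of $\kappa$ within $n$ letters. □

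**Lemma 3.5.** *In time $n^{O(r^2)}$ one can compute a list of entries, each consisting of a connection $\gamma$ and a subtree $D_u$ of $T$ for every site $u$. The subtrees have size $n^{O(r)}$ and all words involved have length $O(rn)$. Moreover:*

1. *For every entry, every labeling with $f(u)\in D_u$ for all $u$ is proper.*
2. *For every solution $P_1,\dots,P_r$, some entry has such a labeling of cost $\sum_ic_i(P_i)$.*

*Proof.* Fix a spanning tree $B_0$ of $B$ that consists of a spanning tree of the dual of $G$ and one corner edge at each node. Root it at a face.

Consider a solution. If $v$ is an inner node of $P_i$, then $P_i$ divides the corners at $v$ into left and right ones. Put $\gamma^\circ_e=g_i$ for the right corner edges, oriented away from $v$. Put $\gamma_a^\circ=g_i$ for the arcs $a$ of $P_i$. All other edges get $1$. Then $\gamma^\circ$ is a connection. Indeed, an arc of $P_i$ has a left and a right corner next to it at $v$, and every other arc at $v$ has two corners of the same kind.

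Let $f^\circ$ map the inner nodes of $P_i$ to the midpoint of $\{1,g_i\}$ and all other sites to $1$. This is a labeling with $\psi(a)=g_i$ exactly on $P_i$.

Let $\eta(u)$ be the product of $\gamma^\circ$ along the path in $B_0$ from the root to $u$. For an edge $e$ from $u$ to $w$ define
$$\gamma_e=\eta(u)\,\gamma^\circ_e\,\eta(w)^{-1},\qquad f(u)=\eta(u)f^\circ(u).$$
Then $\gamma$ is a connection that equals $1$ on $B_0$, and $f$ is a labeling for $\gamma$ with the same $\psi$.

For a face $F$, the label $f(F)=\eta(F)$ is the crossing word of a simple dual path, so it lies in $\Lambda$. The label of a node is within distance $\frac12$ of the label of its neighbor in $B_0$. Hence all labels lie in the subtree $D$ obtained from the subtree spanned by $\Lambda$ by adding all incident edges.

We now describe the list. Guess $f(F)\in\Lambda$ for each of the at most $2r$ faces at the terminals, and put $D_F=\{f(F)\}$. All other sites get $D_u=D$. The edge of $B$ that crosses the arc $a$ at $s_i$ or $t_i$ is a loop at one of these faces $F$. We set
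$$\gamma_a=f(F)\,g_i\,f(F)^{-1},$$
which ensures the first claim. We also set $\gamma=1$ on $B_0$.

These values determine the rest of $\gamma$. The edges outside $B_0$ form a spanning tree of the dual of $B$, in which each hole is a leaf attached by its loop. Root this tree at a hole and process it from the leaves. At every triangle that is not a hole, the triangle condition determines the value of the edge towards the root. We discard the guess if the last value conflicts with the one prescribed at the root hole.

The length of every value is at most the total length of the $2r$ prescribed values. The correct guess reproduces the connection constructed above, which proves the second claim. □

**From Labelings to Formulas.** We consider 2CNF formulas with *hard* clauses and nonnegatively weighted *soft* clauses. A *solution* is a truth assignment that satisfies all hard clauses. Its *cost* is the weight of the violated soft clauses. Truth constants are represented by one extra variable, which a hard unit clause forces to be true.

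**Definition 3.6** (Stacked formula). Let $B$ be a plane multigraph in which $h\ge1$ faces are marked as holes, and call its vertices sites. A formula is *stacked over $B$* if every variable except the extra one is placed at a site, such that:

- **(S1)** Any two variables at the same site occur together in a hard clause.
- **(S2)** The variables of a clause without the extra variable lie at equal or adjacent sites.
- **(S3)** Let $Y$ be a set of sites such that no cycle of $B[Y]$ separates two holes. Then the hard and soft clauses whose variables all lie in $Y$ can be satisfied simultaneously.

**Lemma 3.7.** *For each entry of the list in Lemma 3.5, one can construct in time $n^{O(r)}$ a formula stacked over $B$ whose solutions correspond to the labelings with $f(u)\in D_u$ for all $u$. The correspondence preserves costs.*

*Proof.* Let $T_u=T$ if $u$ is a face, and let $T_u$ be $T$ with all edges subdivided if $u$ is a node. Removing an edge from $T_u$ leaves two *sides*. For a side $H$, let $[u,H]$ be the statement $f(u)\in H$. Its negation is the statement for the opposite side. For a side $H$ in $T$, let $H^\circ$ be the side in the subdivided tree that consists of $H$ and the midpoints of the edges inside $H$. We use the following clauses.

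- **(C0)** $[u,H]\Rightarrow[u,H']$ is hard whenever $H\subseteq H'$.
- **(C1)** $[v,H^\circ]\Rightarrow[F,\gamma_e^{-1}H]$ is hard for every corner edge $e$ from $v$ to $F$ and every side $H$ in $T$.
- **(C2)** $[L_a,H]\Rightarrow[R_a,\gamma_a^{-1}H]$ is hard for every arc $a$ and every edge $\{x,xg_i\}$ of $T$, where $H$ is the side containing $xg_i$.
- **(C3)** The converse of each clause (C2) is soft, with weight $c_i(a)$.

Let $f$ map each site $u$ to a vertex of $T_u$. If $f(v)$ is a vertex of $T$, the sides $H$ with $f(v)\in H^\circ$ intersect in that vertex. If $f(v)$ is a midpoint, they intersect in the two ends of its edge. So (C1) is equivalent to (L1).

Every arc has an end that is not a terminal. Hence (L1) and (1) imply that $\psi(a)$ has length at most one. Given this, (C2) excludes exactly the values $g_i^{-1}$. If $\psi(a)=g_i$, exactly one clause (C3) of $a$ is violated, and its weight is $c_i(a)$. If $\psi(a)=1$, none is violated.

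To make the formula finite, consider an edge of $T_u$ outside $D_u$. Then $D_u$ lies on one of its sides, and we replace its two statements by the corresponding constants. Each remaining edge gives one variable at $u$. A truth assignment that satisfies (C0) selects pairwise intersecting sides in $D_u$. By the Helly property of subtrees, it therefore corresponds to a unique label $f(u)\in D_u$.

We drop all clauses that the constants satisfy. A clause (C1), (C2) or (C3) of an edge $e$ from $u$ to $w$ can remain only if its tree edge lies in the smallest subtree containing $D_u$ and $\gamma_eD_w$. This gives the size bound.

Any two edges of a tree have nested sides, so (C0) gives (S1). Property (S2) is immediate. For (S3), note that $\gamma$ has product $1$ around every cycle of $B[Y]$. So there is a map $f:Y\to\Phi$ with $f(u)=\gamma_ef(w)$ for every edge $e$ from $u$ to $w$ in $B[Y]$. Evaluating the statements at this map satisfies all clauses in question. It does not matter whether $f(u)\in D_u$, because these clauses contain no constants. □

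**Rounding Stacked Formulas.** As in [18], we delete clauses by cutting the implication digraph. The removal of strongly biased literals in Step 1 below also appears in [3]. Steps 2 and 3 are inspired by the layering of planar graphs [17] and of region intersection graphs [20], and by the removal of balls around directed paths [15]. In our setting, (S1) lets two balls reach all variables above a short path, however many there are. Step 4 uses conditioning to make the loss independent of the number of holes.

**Theorem 3.8.** *Let a stacked formula with $h$ holes have a solution, and let $M$ be its size, including $B$. Then a solution of cost at most $584$ times the optimum can be computed in time $M^{O(h)}$.*

*Proof.* We solve the following Sherali–Adams relaxation [28]. For every set of at most $4h+2$ variables, it has a probability distribution on the assignments of this set that satisfy the hard clauses inside it. The distributions agree on common variables. We write $\Pr$ for these local probabilities. The objective is the weighted sum of the probabilities that the soft clauses are violated. Its minimum $\mathrm{LP}$ is at most the optimum of the formula.

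For literals $x,y$ put
$$\ell(x,y)=\Pr[x\wedge\neg y].$$
Then $\ell(x,z)\le\ell(x,y)+\ell(y,z)$ and $\ell(x,y)=\ell(\neg y,\neg x)$.

The *implication digraph* $\Delta$ has the literals as nodes. A clause $x\Rightarrow y$ gives the arcs $(x,y)$ and $(\neg y,\neg x)$, and a unit clause $x$ is read as $\neg x\Rightarrow x$. Both arcs have length $\ell(x,y)$. Their weight $w$ is the weight of the clause, or $0$ if the clause is hard. Arcs of hard clauses have length $0$. For a set $X$ of literals, let $\operatorname{vol}(X)$ be the sum of $w\ell$ over the arcs with tail in $X$. The total volume is $\operatorname{vol}=2\,\mathrm{LP}$.

*Deleting* an arc means deleting its clause, and hence both of its arcs. We will delete only arcs of positive length, so all hard clauses survive. A strong component of the remaining digraph is *bad* if it contains a literal and its negation. A bad component is closed under negation. Once no bad component is left, the remaining clauses are satisfiable, and a satisfying assignment can be found in linear time [4]. It therefore suffices to destroy all bad components by deleting weight at most $292\operatorname{vol}$.

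We repeatedly use the following *threshold rule*. Suppose that $\varphi(y)\le\varphi(x)+\ell(x,y)$, and let $\theta$ be uniform in an interval of length $\lambda$. Then the arc $(x,y)$ leaves the set $\{\varphi\le\theta\}$ with probability at most $\ell(x,y)/\lambda$. It never does so if its length is $0$. Only polynomially many thresholds give different sets, so we can always find one whose cost is at most the expected cost. Put $\delta=\frac1{64}$.

*1. Step: Biased literals and long arcs.* Let $U=\{x:\Pr[\neg x]\le\theta\}$ with $\theta\in[\frac14,\frac12)$. Delete the arcs leaving $U$, at a cost of at most $4\operatorname{vol}$. A component that meets $U$ now lies inside $U$. Since $U$ contains no complementary pair, such a component is not bad. As bad components are closed under negation, they all lie in
$$W=\{x:\tfrac14<\Pr[x]<\tfrac34\}.$$
The extra variable has no literal in $W$. We also delete all arcs longer than $\delta$, at a cost of at most $64\operatorname{vol}$.

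*2. Step: Layering.* A *thread* is a directed path of length at most $\delta$ in the original digraph $\Delta[W]$. A single literal counts as a thread. Reversing a thread and negating its literals gives another thread, its *mirror*. By (S2), the sites of a thread form a connected set in $B$.

Call two sites *linked* if some thread visits both. By taking subpaths and mirrors, there is then a thread from either site to the other. Consider the link graph on the sites that carry literals of $W$, and choose a root in each of its components. The *level* of a site, and of its literals in $W$, is its distance from the root in the link graph.

Let $W_j$ be the set of literals of level at most $j$. With one common $\theta\in[0,\delta]$, put
$$X_j=\{x\in W:\operatorname{dist}_{\Delta[W]}(W_j,x)\le\theta\}.$$
Then $W_j\subseteq X_j\subseteq W_{j+1}$. Delete every remaining arc of $\Delta[W]$ that leaves some $X_j$.

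A remaining arc $(x,y)$ is itself a thread. It can therefore leave $X_j$ only if $y$ has level $j+1$ or $j+2$. So only two values of $j$ matter for each arc, and this step costs at most $2\operatorname{vol}/\delta=128\operatorname{vol}$.

We now treat each bad component $C$ of the remaining digraph separately. Let $Y$ be the set of its sites. These lie in one component of the link graph. If $j$ is their least level, then $C$ meets $X_j$ and hence $C\subseteq X_j$. So all sites of $Y$ have level $j$ or $j+1$.

*3. Step: Locating the contradictions.* Every hole $\tau$ lies in a face of the plane graph $B[Y]$. Choose a site $y_\tau\in Y$ on the boundary of that face. Let $j'=\max\{j-1,0\}$. A chain of at most two threads joins $y_\tau$ to a site of level $j'$. If $y_\tau$ is the root, we use a single literal at $y_\tau$ as the thread. Let $\Sigma$ be the set of sites of all these at most $2h$ threads.

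*1. Observation: After any further deletions, every bad component inside $C$ has a site in $\Sigma$.*

*Proof:* Let $I$ be the set of sites of level at most $j'$ in our component of the link graph. A thread that visits a site of level $i-1$ visits only sites of level at most $i$. Hence $I$ is connected in $B$, and so is $I\cup\Sigma$. If $j\ge1$, then $I$ is disjoint from $Y$. If $j=0$, then $I$ consists of the root, which lies in $\Sigma$. In both cases $I\cup\Sigma$ is disjoint from $Y\setminus\Sigma$.

Let $K$ be a cycle of $B[Y\setminus\Sigma]$. Then $I\cup\Sigma$ lies strictly on one side of $K$. The face of $B[Y]$ containing a hole $\tau$ is connected, avoids $K$, and has $y_\tau\in\Sigma$ on its boundary. So it lies on the same side. Thus $K$ does not separate two holes.

By (S3), the clauses whose variables lie in $Y\setminus\Sigma$ are satisfiable. They cannot form a bad component. △

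Let $Z\subseteq W$ consist of the first literals of the chosen threads and of their mirrors. Then $|Z|\le4h$. Put $\ell(Z,x)=\min_{z\in Z}\ell(z,x)$.

*2. Observation: Every variable at a site of $\Sigma$ has a literal $x$ with $\ell(Z,x)\le\delta$.*

*Proof:* One of the chosen threads contains a literal $y$ at this site, and its mirror contains $\neg y$. So $\ell(Z,y)\le\delta$ and $\ell(Z,\neg y)\le\delta$. By (S1), every other variable at the site has a literal $x$ such that $y\Rightarrow x$ or $\neg y\Rightarrow x$ is a hard clause. This clause has length $0$, and the triangle inequality gives the claim. △

Let $X=\{x\in C:\ell(Z,x)\le\theta\}$ with $\theta\in[\delta,2\delta]$. Delete the arcs from $X$ to $C\setminus X$, at a cost of at most $64\operatorname{vol}(C)$. A bad component inside $C$ contains both literals of some variable at a site of $\Sigma$. It therefore meets $X$, and so lies inside $X$.

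*4. Step: Conditioning.* Draw an assignment $\sigma$ of the variables of $Z$ from their local distribution. Put
$$\varphi_\sigma(x)=\Pr[\neg x\mid\sigma],\qquad \ell_\sigma(x,y)=\Pr[x\wedge\neg y\mid\sigma].$$
These numbers are defined because $|Z|+2\le4h+2$. They satisfy $\varphi_\sigma(y)\le\varphi_\sigma(x)+\ell_\sigma(x,y)$ and $\mathbb E\,\ell_\sigma(x,y)=\ell(x,y)$.

*3. Observation: Every $x\in X$ satisfies $\varphi_\sigma(x)\le\frac14$ with probability at least $\frac18$.*

*Proof:* Choose $z\in Z$ with $\Pr[z\wedge\neg x]\le2\delta=\frac1{32}$. By Markov's inequality, the probability that $\sigma$ makes $z$ true and $\varphi_\sigma(x)>\frac14$ is at most $\frac18$. Since $z\in W$, the probability that $\sigma$ makes $z$ true exceeds $\frac14$. △

Let $X'\subseteq X$ be nonempty. Draw $\sigma$ and an independent uniform $\theta\in[\frac14,\frac12)$, and put
$$U=\{x\in X':\varphi_\sigma(x)\le\theta\}.$$
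This set contains no complementary pair. Let $\operatorname{cut}(U)$ be the weight of the arcs from $U$ to $X'\setminus U$. None of these arcs has length $0$. The threshold rule for $\ell_\sigma$ and the third observation give
$$\mathbb E\operatorname{cut}(U)\le4\operatorname{vol}(X')\le32\,\mathbb E\operatorname{vol}(U).$$
The empty set contributes zero to both expectations, and $U$ is nonempty with positive probability. Hence some nonempty outcome satisfies $\operatorname{cut}(U)\le32\operatorname{vol}(U)$. We find one by trying the at most $2^{4h}$ assignments of positive probability and all relevant thresholds.

Starting with $X'=X$, we choose such a set $U$, delete the arcs from $U$ to $X'\setminus U$, and continue with $X'\setminus U$ until nothing is left. The chosen sets partition $X$, so the cost is at most $32\operatorname{vol}(C)$. No arc leads from an earlier set to a later one. Every strong component inside $X$ therefore lies in one of the sets and is not bad.

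All bad components are now destroyed. The components $C$ are disjoint, so the deleted weight is at most
$$(4+64+128+64+32)\operatorname{vol}=292\operatorname{vol}=584\,\mathrm{LP}.$$
□

The complete procedure is as follows.

---

**Algorithm 1** Planar Disjoint Paths with Individual Costs

**Input:** A planar digraph $G$, terminal pairs $(s_i,t_i)$ and costs $c_i$ for $i=1,\dots,r$.

**Output:** Node-disjoint $(s_i,t_i)$-paths, or the answer "infeasible".

1. Compute the list of Lemma 3.5.
2. For each entry build the formula of Lemma 3.7. Discard the entry if the hard clauses are unsatisfiable.
3. For each remaining entry compute a labeling by Theorem 3.8, and extract paths by Lemma 3.3.
4. Return the cheapest system of paths, or "infeasible" if no entry remains.

---

*Proof of Theorem 3.1.* Every labeling computed by Algorithm 1 is proper, so every returned system of paths is feasible. If the instance is feasible, then by Lemmas 3.5 and 3.7 some formula has a solution of cost $\mathrm{OPT}$. For this formula, Theorem 3.8 and Lemma 3.3 give paths of cost at most $584\cdot\mathrm{OPT}$. There are $n^{O(r^2)}$ formulas, each of size $n^{O(r)}$ and with $2r$ holes. The total running time is therefore $n^{O(r^2)}$. □

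## 4. Conclusions

For interval scenarios and constant $k$, the known inapproximability of recoverable robust shortest paths needs both a nonplanar network and a simple first stage path. On planar digraphs the problem has a constant-factor approximation. If the first stage route may be a walk, paid at every traversal, the problem is solvable in polynomial time on all digraphs. The planar result rests on an approximation algorithm for a constant number of disjoint paths with individual costs, which does not refer to robustness.

We have not tried to optimize the factor $584$. We do not know whether the planar interval problem with constant $k$ is solvable exactly in polynomial time, or whether it has an approximation scheme. Our methods give no guarantee for $\Gamma$-scenarios in the sense of Bertsimas and Sim [10], since one first stage path may then need an unbounded number of different recovery paths.
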